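# Optimal Approximation Rates of ReLU Networks for Individual Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shen, Yang, and Zhang proved that ReLU networks with width $\mathcal O(N)$ and depth $\mathcal O(L)$ approximate any $f\in C([0,1]^d)$ with uniform error $\mathcal O(\omega_f(n^{-1/d}))$, where $n\asymp N^2L^2\ln N$. This is optimal when the target may change with the network size. We determine how far it can be improved when the target stays fixed. Their estimate is the last term of a series that is bounded as a whole. For a Lipschitz function, the errors $\varepsilon_j$ at $n\asymp2^{jd}$ satisfy $\sum_j\Phi_d(2^j\varepsilon_j)<\infty$, where for small $a$
$$\Phi_1(a)=a^2,\qquad \Phi_2(a)\asymp \frac{a^2}{\ln^2(1/a)},\qquad \Phi_d(a)\asymp \frac{a^d}{\ln(1/a)}\quad(d\ge3).$$
Conversely, every sequence with this property is a lower bound for the errors of a single Lipschitz function. The characterization extends to every modulus of continuity. It allows arbitrary real weights and is sharp wherever the class-wise rate is known to be sharp. In particular, no Lipschitz function attains the optimal rate. On $[0,1]$, fixed-depth networks with $W$ parameters approximate each such function with error $o(1/(W\ln W))$, and with error $o(1/(W\ln^{3/2}W))$ along a subsequence. The exponent $3/2$ is best possible.

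## 1 Introduction

Approximation rates of ReLU networks are usually studied for a class of functions. For $f\in C([0,1]^d)$ with modulus of continuity $\omega_f$, Yarotsky [21] obtained the rate $\omega_f(L^{-2/d})$ at fixed width and depth $L$. Shen, Yang, and Zhang extended it to $\omega_f((NL)^{-2/d})$ at width $N$ [14], and then gained a further logarithm [15]. Later work treats Sobolev and Besov classes [16, 19] and bounded weights [11, 12].

Let $E_{N,L}(f)$ be the infimum of the uniform errors on $[0,1]^d$ of ReLU networks with width $N$ and depth $L$. Put
$$n(N,L)=N^2L^2\log_2(2N),\qquad v(N,L)=N^2L^2\min\{\log_2(2NL),\,N\}.$$
With a constant $C$ depending on $d$, Theorem 1.1 of [15] gives
$$E_{CN,CL}(f)\le C\,\omega_f\big(n(N,L)^{-1/d}\big).\tag{1.1}$$
The lower bound for Hölder classes in [15] has $v$ in place of $n$. These two quantities are comparable when $N$ is bounded or $L$ is at most a fixed power of $N$.

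That lower bound uses a new hard function for each network size. It does not say how hard one function can be at all sizes together, which is the question answered here. Set $\Lambda(a)=1+\max\{0,\log_2(1/a)\}$, $\Phi_d(0)=0$, and, for $a>0$,
$$\Phi_d(a)=\begin{cases}a^2,&d=1,\\ a^2/\Lambda(a)^2,&d=2,\\ a^d/\Lambda(a),&d\ge3.\end{cases}$$
A *modulus* is a continuous, nondecreasing, subadditive function $\omega$ on $[0,\infty)$ that vanishes only at $0$. Call a nonnegative sequence $(\varepsilon_j)_{j\ge0}$ **$\omega$-admissible** if
$$\sum_{j=0}^{J}\Phi_d\bigg(\frac{2^j\varepsilon_j}{2^J\omega(2^{-J})}\bigg)\le1\qquad\text{for every }J\ge0.\tag{1.2}$$

**Theorem 1.1.** *There is an integer $C=C(d)$ with the following property. For every nonconstant $f\in C([0,1]^d)$, there is an $\omega_f$-admissible sequence $(\varepsilon_j)$ such that*
$$E_{CN,CL}(f)\le C\varepsilon_j\qquad\text{whenever } n(N,L)\ge2^{jd}.$$

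The term $j=J$ of (1.2) alone gives $\varepsilon_J\le\omega_f(2^{-J})$, which is (1.1). The next theorem shows that, up to constants, there are no further restrictions.

**Theorem 1.2.** *There is $c=c(d)>0$ with the following property. For every modulus $\omega$ and every $\omega$-admissible sequence $(\varepsilon_j)$, there is one function $f\in C([0,1]^d)$ with $\omega_f\le\omega$ such that, for all $j\ge0$,*
$$E_{N,L}(f)\ge c\,\varepsilon_j\qquad\text{whenever } v(N,L)\le2^{jd}.$$

We record two consequences, with $C$ as in Theorem 1.1.

**Corollary 1.3.** *Every Lipschitz function $f$ on $[0,1]^d$ satisfies $E_{CN,CL}(f)=o\big(n(N,L)^{-1/d}\big)$ as $NL\to\infty$.*

**Corollary 1.4.** *Fix a depth $L\ge C$.*

*(i) Let $s\ge0$. There is a Lipschitz function $f$ with*
$$\inf_{N\ge2}\ (N^2\ln N)^{1/d}(\ln N)^{s}E_{N,L}(f)>0$$
*if and only if $s>1/\max\{2,d\}$, or $d=2$ and $s=1/2$.*

*(ii) Let $\omega$ be a modulus. There is $f$ with $\omega_f\le\omega$ and*
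$$\inf_{N\ge2}\ E_{N,L}(f)\big/\omega\big((N^2\ln N)^{-1/d}\big)>0$$
*if and only if $\sum_{j\le J}2^j\omega(2^{-j})=\mathcal O\big(2^J\omega(2^{-J})\big)$.*

The contributions can be summarized as follows.

1. **Upper bound.** Theorem 1.1 strengthens (1.1) for every continuous function and every relation between width and depth. For $d=1$ and $W\asymp N^2$, it improves the fixed-depth rate $\mathcal O(1/(W\ln W))$ of [15] for each Lipschitz function, as stated in the abstract.
2. **Lower bound.** Theorem 1.2 identifies $\Phi_d$ exactly, including its logarithms. The plane is exceptional, since it is the only dimension in which the critical exponent of Corollary 1.4(i) is attained.
3. **Attainable moduli.** Corollary 1.4(ii) decides when one function makes (1.1) sharp at all widths. The criterion is the Bari–Stechkin condition [3]. It holds for $\omega(r)=r^\alpha$ with $\alpha<1$, and fails when $\omega(r)\asymp r\ln^t(1/r)$ near $0$, for any $t\ge0$.

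There are classical models for these statements. Corollary 1.3 is the analogue of Newman's conjecture on rational approximation of Lipschitz functions, proved by Popov [13]. Inequality (1.2) resembles the sharp Jackson inequalities for polynomial approximation in $L^p$, $1<p<\infty$ [6].

For networks, the closest upper bounds are the Besov estimates of Siegel [16] and Yang [19]. By interpolation, they imply $(2^j\varepsilon_j)\in\ell^q$ for a Lipschitz function when $q\ge2$ and $q>d$, with $N^2L^2$ in place of $n$. They therefore contain a version of Corollary 1.3 without the factor $\ln N$. They do not reach the critical exponent for $d\ge2$. Lower bounds for a single function along a subsequence of sizes appear in [9, 20]. I know of no earlier characterization of the errors at all sizes.

Section 2 reduces Theorem 1.1 to its Lipschitz case, Theorem 2.1, and proves Theorem 1.2 and the corollaries. Section 3 derives Theorem 2.1 from two propositions, which are proved in Section 4. Section 5 lists what remains open.

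## 2 Theoretical analysis

### 2.1 Notations

- The letters $C,c$ denote positive constants that depend only on $d$ and may change from line to line. We write $\mathbb N=\{0,1,\dots\}$ and $\sigma(t)=\max\{t,0\}$.
- A network with width $N$ and depth $L$ has between $1$ and $L$ hidden layers, each with at most $N$ neurons. Its weights are arbitrary real numbers.
- $\mathcal F_j$ is the set of functions on $[0,1]^d$ implemented by networks with $v(N,L)\le2^{jd}$. Distances to $\mathcal F_j$ are taken in the uniform norm on $[0,1]^d$.
- For a modulus $\omega$, put $\lambda_j=2^j\omega(2^{-j})$. By subadditivity, $\lambda_j$ is nondecreasing and $\omega(r)\le(1+r/h)\omega(h)$ for $h>0$.
- We abbreviate $\Phi=\Phi_d$. This function is increasing, $\Phi(1)=1$, and
$$\Phi(\theta a)\le\theta^2\Phi(a)\quad(0\le\theta\le1),\qquad \Phi(2a)\le2^{d+2}\Phi(a).\tag{2.1}$$
- A dyadic cube $Q\subseteq[0,1]^d$ of *level* $m$ has side $\ell(Q)=2^{-m}$ and $2^d$ children. A *chain from $Q$* is a sequence $Q=Q_0\supset Q_1\supset\cdots$ in which each $Q_{i+1}$ is a child of $Q_i$.

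### 2.2 Proof of Theorem 1.1

The main work is in the following special case, proved in Section 3.

**Theorem 2.1.** *There is an integer $C_1=C_1(d)$ such that every $1$-Lipschitz function $g$ on $[0,1]^d$ admits numbers $\alpha_j>0$ with $\sum_{j\ge0}\Phi(\alpha_j)\le C_1$ and*
$$E_{C_1N,C_1L}(g)\le C_12^{-j}\alpha_j\qquad\text{whenever }n(N,L)\ge2^{jd}.$$

*Proof of Theorem 1.1.* Let $E_j=\sup\{E_{C_1N,C_1L}(f):n(N,L)\ge2^{jd}\}$. Fix $J$, and put
$$\lambda=2^J\omega_f(2^{-J}),\qquad g(x)=\min_{y\in[0,1]^d}\{f(y)+\lambda|x-y|\}.$$
The function $g$ is $\lambda$-Lipschitz. Since $f(x)-f(y)\le\omega_f(2^{-J})+\lambda|x-y|$, we have $0\le f-g\le\lambda2^{-J}$. Theorem 2.1, applied to $g/\lambda$, gives
$$E_j\le2C_1\lambda2^{-j}\max\{\alpha_j,2^{j-J}\}.$$
By (2.1), $\sum_{j\le J}\Phi\big(2^jE_j/(2C_1\lambda)\big)\le C_1+2$. This holds for every $J$, so $\varepsilon_j=E_j/(2C_1\sqrt{C_1+2})$ is $\omega_f$-admissible. ∎

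### 2.3 Optimality

A bound on the VC-dimension alone would lose a logarithm here, because the hard functions store information in the positions of sparse peaks. We count sign patterns directly, following Bartlett, Harvey, Liaw, and Mehrabian [4] and Goldberg and Jerrum [10].

**Lemma 2.2.** *Given $x_1,\dots,x_m\in[0,1]^d$ and $y_1,\dots,y_m\in\mathbb R$, let $\Pi$ be the number of vectors $(\mathbf 1[\phi(x_i)>y_i])_{i\le m}$ with $\phi\in\mathcal F_j$. Then*
$$\log_2\Pi\le C2^{jd}\Big(1+\frac{\log_2m}{1+jd}\Big).$$

*Proof.* We use the following form of Warren's bound [2, Theorem 8.3]: $M$ polynomials $p_i$ of degree at most $D\ge1$ in $W$ real variables produce at most $(11MD)^W$ vectors $(\mathbf 1[p_i>0])_{i\le M}$.

A network with width $N$ and depth $L$ can be padded to exactly this size, and then has $W\le CN^2L$ parameters. Once the activations of the earlier layers are fixed at all $x_i$, the preactivations of the next layer are polynomials of degree at most $L+1$ in the parameters. Counting layer by layer gives at most $(11mN(L+1))^{W(L+1)}$ vectors.

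Alternatively, list all preactivations and the output minus $y_i$, for each $x_i$ and each of the $2^{NL}$ activation patterns. The signs of these polynomials determine the vector. This gives the bound $(11m2^{NL}(NL+1)(L+1))^W$.

For each $N$, it suffices to consider the largest $L$ with $v(N,L)\le2^{jd}$. Then $2^{jd}<v(N,L+1)\le8N^3L^2$, so $1+jd\le4\log_2(2NL)$. The logarithm of the smaller of the two bounds is therefore at most $Cv(N,L)\big(1+\frac{\log_2m}{1+jd}\big)$. Finally, there are at most $2^{jd}$ choices of $N$. ∎

We will add peaks one scale at a time. Their gradients may accumulate, so we control the sum by a Lipschitz truncation in the spirit of Acerbi and Fusco [1]. Put $p=2d$. For a compactly supported Lipschitz function $F$ on $\mathbb R^d$, define
$$\mathcal E(F)=\int|\nabla F|^p,\qquad G(F)=\{x\in[0,1]^d:\mathcal M(|\nabla F|^p)(x)\le1\},$$
where $\mathcal M$ is the centered Hardy–Littlewood maximal operator. We need three standard facts.

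- By the weak type $(1,1)$ inequality [17, Chapter I], there is $c_0>0$ such that $G(F)$ has measure at least $1/2$ whenever $\mathcal E(F)\le c_0$.
- Since $p>d$, Morrey's inequality [8, §5.6.2] gives $\kappa=\kappa(d)>1$ such that $|F(y)-F(x)|\le(\kappa-1)|y-x|$ for $x\in G(F)$ and $y\in\mathbb R^d$.
- If $\varphi\ge0$ and $K\ge0$ is radial and nonincreasing, then $\int\varphi(y)K(y-x)\,dy\le\mathcal M\varphi(x)\int K$ [17, Chapter III].

Set $TF(x)=\inf_y\{F(y)+\kappa|x-y|\}$. Then $TF$ is $\kappa$-Lipschitz, $T0=0$, and $\|TF-TF'\|_\infty\le\|F-F'\|_\infty$. The second fact gives
$$T(F+g)=F+g\quad\text{on }G(F),\qquad\text{for every bounded $1$-Lipschitz }g.\tag{2.2}$$

**Lemma 2.3.** *There is $C_0=C_0(d)$ such that the following holds for every sufficiently large integer $j_1$, depending only on $d$. Let $j\ge j_1$, $4^{-j}\le a\le1$, and $h=a2^{-j-4}$. Let $u\in C([0,1]^d)$, and let $F$ be compactly supported and Lipschitz with $\mathcal E(F)\le c_0$. Then there is a compactly supported Lipschitz function $F'$ with*
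$$\|F'-F\|_\infty\le h,\qquad \mathcal E(F')\le\mathcal E(F)+C_0\Phi(a),\qquad \operatorname{dist}(u+TF',\mathcal F_{j-j_1})\ge h/4.$$

*Proof.* Let $\Lambda_*=1$ if $d=1$. Otherwise let $\Lambda_*=\Lambda(a)$, so that $2^{\Lambda_*}=2/a$. Put $m=\lceil2^{jd}/\Lambda_*\rceil$. Since $\Lambda_*\le2^{jd}$, we have $m\le\min\{2^{jd},\,2^{jd+1}/\Lambda_*\}$.

**Step 1: Choose the shape of a peak.** We define a radius $\rho$, a peak $\psi$, and a kernel $K$.

For $d=1$, take
$$\rho=2^{-j-4},\qquad \psi(x)=a\,\sigma(\rho-|x|),\qquad K=a^2\mathbf 1_{\{|x|\le\rho\}}.$$
For $d=2$, take $R=2^{\Lambda_*+1}h$, $\rho=\sqrt{2hR}=2^{-j}\sqrt{a/32}$, and
$$\psi(x)=h\min\Big\{1,\frac{\sigma(\log_2(R/|x|))}{\Lambda_*}\Big\},\qquad K(x)=\frac{h^2\,\mathbf 1_{\{|x|\le R\}}}{(\Lambda_*\ln2)^2\max\{|x|,2h\}^2}.$$
For $d\ge3$, take
$$\rho=h,\qquad\psi(x)=\sigma(h-|x|),\qquad K=\mathbf 1_{\{|x|\le h\}}.$$

In each case $0\le\psi\le\psi(0)=h$, and $\psi(x)\le h/2$ for $|x|\ge\rho$. The kernel is radial and nonincreasing, and $|\nabla\psi|^2\le K\le1$ almost everywhere. In the three cases, $\int K$ is at most $Ca^22^{-j}$, $Ch^2/\Lambda_*$, and $Ch^d$, respectively. Hence
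$$m\int K\le C\Phi(a).\tag{2.3}$$

**Step 2: Choose the possible positions.** A maximal $\rho$-separated subset of $G(F)$ has at least $\frac12(2\rho)^{-d}$ points. In each case this is at least $2^{\Lambda_*+jd}$. Keep a subset $X$ with $\lceil2^{\Lambda_*+jd}\rceil$ points. The number of $m$-element subsets $Y\subseteq X$ is at least
$$(|X|/m)^m\ge2^{\Lambda_*m}\ge2^{2^{jd}}.$$
For each such $Y$, put $g_Y=\max_{x\in Y}\psi(\cdot-x)$. This function is $1$-Lipschitz, equals $h$ on $Y$, and is at most $h/2$ on $X\setminus Y$.

**Step 3: Control the energy.** For $\xi,\zeta\in\mathbb R^d$ with $|\zeta|\le1$, Taylor's formula gives
$$\tfrac12\big(|\xi+\zeta|^p+|\xi-\zeta|^p\big)\le|\xi|^p+C(1+|\xi|^p)|\zeta|^2.$$
Also $|\nabla g_Y|^2\le\sum_{x\in Y}K(\cdot-x)$ almost everywhere. Since $Y\subseteq G(F)$, the third fact above and (2.3) yield
$$\tfrac12\big(\mathcal E(F+g_Y)+\mathcal E(F-g_Y)\big)\le\mathcal E(F)+Cm\int K\le\mathcal E(F)+C_0\Phi(a).$$
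Thus there is a sign $s\in\{\pm1\}$ such that $F+sg_Y$ meets the required energy bound for at least half of the sets $Y$.

**Step 4: Count.** Suppose that $\phi\in\mathcal F_{j-j_1}$ is at distance less than $h/4$ from $u+T(F+sg_Y)$. By (2.2), the quantity $s(\phi-u-F)$ is greater than $3h/4$ on $Y$ and smaller than $3h/4$ on $X\setminus Y$. Comparing $\phi$ with the thresholds $u+F+3sh/4$ on $X$ therefore determines $Y$.

We have $\log_2|X|\le1+(d+2)j$. By Lemma 2.2, the number of such sets $Y$ is at most $2^{Cj_12^{(j-j_1)d}}$. For large $j_1$, this is less than $2^{2^{jd}-1}$. Hence some $Y$ from Step 3 admits no such $\phi$. Take $F'=F+sg_Y$. ∎

*Proof of Theorem 1.2.* Fix $j_1\ge4$ as in Lemma 2.3 and $\eta\in(0,1]$ so that $C_0(\eta^2+2\cdot4^{-j_1})\le c_0$.

**Step 1: Group the scales by slope.** Let $\mu_j$ be the smallest integer power of two with $\mu_j\ge\lambda_j$. For $j\ge j_1$, put
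$$a_j=\max\big\{2^{-j},\ \eta\,2^{j-j_1}\varepsilon_{j-j_1}/\mu_j\big\},\qquad H_j=\mu_ja_j2^{-j-4}.$$
By (1.2), (2.1), and the monotonicity of $\lambda_j$, we have $a_j\le1$ and
$$C_0\sum_{j\ge j_1:\ \mu_j=\mu}\Phi(a_j)\le c_0\qquad\text{for each }\mu.\tag{2.4}$$
Moreover, $H_j>0$ and
$$\eta2^{-j_1-4}\varepsilon_{j-j_1}\le H_j\le\omega(2^{-j})/8.\tag{2.5}$$
In particular, $H_j\to0$.

**Step 2: Separate the heights.** Start with $j(0)=j_1-1$. For $i\ge1$, put $h_i=\frac1{16}\max_{j>j(i-1)}H_j$, and let $j(i)$ be the largest $j$ with $H_j\ge h_i$. Then $j(i)>j(i-1)$ and $h_{i+1}<h_i/16$. Also $h_i\le H_{j(i)}\le16h_i$.

**Step 3: Construct the function.** Keep a function $F_\mu$, initially zero, for each power of two $\mu$. At stage $i$, let $\mu=\mu_{j(i)}$ and apply Lemma 2.3 with
$$j=j(i),\qquad a=2^{j+4}h_i/\mu,\qquad F=F_\mu,\qquad u=\mu^{-1}\sum_{\mu'\ne\mu}\mu'\,TF_{\mu'}.$$
Then replace $F_\mu$ by $F'$. The lemma applies because $4^{-j}\le a_j/16\le a\le a_j$, and because (2.4) keeps $\mathcal E(F_\mu)\le c_0$.

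Let $f_i=\sum_\mu\mu\,TF_\mu$ after stage $i$, with $f_0=0$. Then
$$\|f_i-f_{i-1}\|_\infty\le h_i,\qquad\operatorname{dist}(f_i,\mathcal F_{j(i)-j_1})\ge h_i/4.$$
The $f_i$ converge uniformly to a function $f$ with $\|f-f_i\|_\infty\le h_i/15$. For $j(i-1)<j\le j(i)$, inequality (2.5) gives
$$\operatorname{dist}(f,\mathcal F_{j-j_1})\ge h_i/8\ge H_j/128\ge c\,\varepsilon_{j-j_1}.$$
These ranges cover all $j\ge j_1$.

**Step 4: Bound the modulus.** Given $J\ge0$, let $i$ be the number of stages with $j(i)\le J$. The Lipschitz constant of $f_i$ is at most $\kappa\sum_{\mu\le\mu_J}\mu\le4\kappa\lambda_J$. By (2.5),
$$\|f-f_i\|_\infty\le2h_{i+1}\le\omega(2^{-J})/4.$$
Hence $\omega_f(2^{-J})\le(4\kappa+1)\omega(2^{-J})$. Subadditivity and the boundedness of the cube give $\omega_f\le C\omega$ everywhere. Dividing $f$ by this constant completes the proof. ∎

### 2.4 Proofs of the corollaries

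If $f$ is nonconstant and $\lambda$-Lipschitz, the sequence in Theorem 1.1 satisfies $\sum_j\Phi(2^j\varepsilon_j/\lambda)\le1$. Thus $2^j\varepsilon_j\to0$. Taking the largest $j$ with $2^{jd}\le n(N,L)$ proves Corollary 1.3.

For Corollary 1.4, note that $n(N,1)\asymp v(N,L)\asymp N^2\ln N$ when $L$ is fixed and $N\ge2$. In (i), put $\omega(r)=r$ and $r_j=2^{-j}(j+1)^{-s}$. In (ii), put $r_j=\omega(2^{-j})$. In both cases, the rate in question is comparable to $r_j$ when $N^2\ln N\asymp2^{jd}$. By Theorems 1.1 and 1.2, the required function exists exactly when a positive multiple of $(r_j)$ is $\omega$-admissible.

In (i), by (2.1), this means $\sum_j\Phi((j+1)^{-s})<\infty$. That gives the stated range of $s$.

In (ii), it means $\sup_J\sum_{j\le J}\Phi(\lambda_j/\lambda_J)<\infty$. The stated condition implies this because $\Phi(a)\le a$ on $[0,1]$. Conversely, if the supremum is finite, only boundedly many $j\le J$ satisfy $\lambda_j\ge\lambda_J/2$. Hence there is $r$ with $\lambda_{J-r}<\lambda_J/2$ for all $J\ge r$, and so $\sum_{j\le J}\lambda_j\le2r\lambda_J$. ∎

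## 3 Proof of Theorem 2.1

Throughout Sections 3 and 4, $g$ is $1$-Lipschitz on $[0,1]^d$. We may assume $g(0)=0$.

### 3.1 Key ideas of proving Theorem 2.1

The construction in [15] spends a constant number of bits on each cube of a uniform grid. We spend bits only where $g$ is far from affine, as in the tree encoding of Cohen, Dahmen, Daubechies, and DeVore [5]. The deviations from affine functions at all scales share one finite energy budget. It follows that most scales need few bits.

Let $P_Q$ be the orthogonal projection of $L^2(Q)$ onto affine functions. For a large constant $C_2=C_2(d)$, define
$$b(Q)=\frac{\|g-P_Qg\|_{L^2(Q)}}{C_2\,\ell(Q)^{d/2}},\qquad e(Q)=b(Q)^2\ell(Q)^{d-2},\qquad B(Q)=\max\sum_{i\ge0}b(Q_i).$$
The maximum is over all chains from $Q$. It is attained because the series converges uniformly on the compact space of chains. Clearly $B(Q')\le B(Q)$ when $Q'\subseteq Q$.

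The energy estimate in the next lemma is a case of Dorronsoro's theorem [7].

**Lemma 3.1.** *If $C_2$ is large enough, then $b(Q)\le\ell(Q)/2$, $B(Q)\le\ell(Q)$, and $\sum_Qe(Q)\le1$. Moreover, for every child $Q'$ of $Q$,*
$$\|P_{Q'}g-P_Qg\|_{L^\infty(Q')}\le Cb(Q),\qquad\|g-P_Qg\|_{L^\infty(Q)}\le CB(Q).\tag{3.1}$$

*Proof.* The bounds on $b$ and $B$ follow by comparing $g$ with a constant on $Q$.

Extend $g$ to a compactly supported Lipschitz function with $\|\nabla g\|_{L^2(\mathbb R^d)}\le C$. Split its Fourier transform at $|\xi|=2^m$. Apply the Poincaré inequality twice, on each cube, to the low-frequency part. This gives
$$\sum_{\ell(Q)=2^{-m}}\|g-P_Qg\|_{L^2(Q)}^2\le C\int\min\{1,16^{-m}|\xi|^4\}\,|\widehat g(\xi)|^2\,d\xi.$$
Multiply by $4^m$ and sum over $m$. The right side becomes at most $C\int|\xi|^2|\widehat g|^2\le C$, which proves the energy estimate.

The first inequality in (3.1) follows from $P_{Q'}g-P_Qg=P_{Q'}(g-P_Qg)$ and the equivalence of norms on affine functions. Telescoping along a chain that shrinks to a given point proves the second. ∎

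List the numbers $B(Q)$ in nonincreasing order, and let $\tau_j$ be the one in position $2^{jd+1}$. There are fewer than $2^{jd}$ cubes of level below $j$. Therefore:

- **(a)** fewer than $2^{jd+1}$ cubes satisfy $B(Q)>\tau_j$;
- **(b)** at least $2^{jd}$ cubes of level at least $j$ satisfy $B(Q)\ge\tau_j$.

In particular, $2^j\tau_j\le1$. The first proposition is the source of the function $\Phi$.

**Proposition 3.2.** $\sum_{j\ge0}\Phi(2^j\tau_j)\le C$.

The second turns an adaptive description into a network while keeping the factor $\ln N$.

**Proposition 3.3.** *There is $\gamma=\gamma(d)\in(0,1)$ with the following property. Let $j,k$ be integers with $1\le j\le k\le(1+\gamma)j$, and put*
$$w(Q)=\big|\{u\in\mathbb N:B(Q)>2^{u-k}\}\big|.$$
*If $\sum_Qw(Q)\le8\cdot2^{jd}$, then $E_{CN,CL}(g)\le C2^{-k}$ whenever $n(N,L)\ge2^{jd}$.*

### 3.2 Detailed proof

**Step 1: Regularize the thresholds.** Put
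$$\alpha_j=\max\Big\{2^{-\gamma j},\ \max_{i\le j}2^{i-j}\cdot2^i\tau_i\Big\}\le1.$$
By (2.1) and Proposition 3.2,
$$\sum_j\Phi(\alpha_j)\le\sum_j4^{-\gamma j}+\sum_i\sum_{j\ge i}4^{i-j}\Phi(2^i\tau_i)\le C.$$
Since $\alpha_0=1$, the zero network handles $j=0$.

**Step 2: Count the bits.** For $j\ge1$, let $k=j+\lfloor\log_2(1/\alpha_j)\rfloor$. Then $j\le k\le(1+\gamma)j$ and
$$2^{-j}\alpha_j\le2^{-k}\le2^{1-j}\alpha_j,\qquad\tau_i\le4^{j-i}2^{-k}\quad(i\le j).$$
For $0\le u<2j$, apply (a) with $i=j-\lfloor u/2\rfloor$. It shows that fewer than $2^{id+1}$ cubes have $B(Q)>2^{u-k}$. For $u\ge2j$ there are no such cubes, since $B\le1$. Thus
$$\sum_Qw(Q)\le2\sum_{i\le j}2^{id+1}\le8\cdot2^{jd}.$$
Proposition 3.3 gives $E_{CN,CL}(g)\le C2^{-j}\alpha_j$. This proves Theorem 2.1. ∎

## 4 Proofs of propositions in Section 3.1

### 4.1 Basic results of ReLU networks

We use two results from [15].

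**(F1)** [15, Lemmas 4.1 and 4.2] Given $x_0<\dots<x_{2N^2L}$ and values $y_i\ge0$, some network with width $4N+2$ and depth $2L+1$ takes the value $y_i$ at each $x_i$ and is affine on every interval $[x_{2m},x_{2m+1}]$.

**(F2)** [15, Theorem 2.2] Let $K\ge1$ be an integer and $0<\delta\le1/(3K)$. Suppose a network with width $N$ and depth $L$ approximates $f\in C([0,1]^d)$ within $\varepsilon$ at every point that has no coordinate in $\bigcup_{m=1}^{K-1}(m/K-\delta,m/K)$. Then a network with width $3^d(N+4)$ and depth $L+2d$ approximates $f$ within $\varepsilon+d\,\omega_f(\delta)$ on the whole cube.

Put $q=\lfloor\log_2(2N)\rfloor$. If $n(N,L)\ge2^{jd}$, then
$$2^{jd}\le2N^2L^2q,\qquad j\le8qL.\tag{4.1}$$
A real number can be carried through a layer by writing $t=\sigma(t)-\sigma(-t)$.

**Lemma 4.1.** *For every integer $\beta\ge1$ and every $\delta\in(0,1]$, a network with width $CN$ and depth $C\lceil\beta/q\rceil$ computes $\lfloor y\rfloor$ for all $y\in[0,2^\beta)$ whose fractional part is at most $1-\delta$.*

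*Proof.* Let $D=2^q\le2N$ and $\chi(t)=(\sigma(t+\delta)-\sigma(t))/\delta$. If $0\le y<D^{i+1}$ and the fractional part of $y$ is at most $1-\delta$, then
$$\lfloor y/D^i\rfloor=\sum_{m=1}^{D-1}\chi(y-mD^i).$$
Move $D^i$ times this digit from $y$ to an accumulator. The fractional part of $y$ does not change. Repeat for $i=\lceil\beta/q\rceil-1,\dots,0$. ∎

The next lemma adapts the two-stage memorization scheme of Vardi, Yehudai, and Shamir [18], reading $q$ bits per layer as in [4, 15].

**Lemma 4.2.** *Let $A,j\ge1$ be integers, and let $n(N,L)\ge2^{jd}$. Suppose that*
$$H:\{0,\dots,2^{Aj}-1\}\to\mathbb Z\cap(-2^{Aj},2^{Aj})$$
*is constant on each of at most $A2^{jd}/j$ intervals that partition its domain. Then $H$ is computed by a network with width $C_AN$ and depth $C_AL$, where $C_A$ depends only on $A$ and $d$.*

*Proof.* Decrease $N$ and $L$ as long as $n(N,L)\ge2^{jd}$ remains true. We may then assume $n(N,L)\le8\cdot2^{jd}$, so that $q\le Cj$. Put $\beta=Aj+1$, and shift the values of $H$ into $[0,2^\beta)$.

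Divide the intervals into at most $N^2L$ groups of $r$ consecutive intervals, repeating the last interval if necessary. By (4.1), we can take $r\le C_AqL/j$. Consider a group with left endpoints $k_1\le\dots\le k_r$ and values $y_1,\dots,y_r$. Encode it by the integer whose base-$2^\beta$ digits are $k_1,y_1,\dots,k_r,y_r$. By (F1), a network maps each input $m$ to the code of its group.

Read the digits from left to right by Lemma 4.1, with $\delta=2^{-2r\beta}$. Keep a register $y$, initially zero. After reading $k_i$ and $y_i$, set
$$t=\sigma(m-k_i+1)-\sigma(m-k_i),\qquad y\leftarrow\sigma(y-2^\beta t)+\sigma\big(y_i-2^\beta(1-t)\big).$$
This overwrites $y$ by $y_i$ exactly when $k_i\le m$. The final register is therefore the required value. The scan has width $CN$ and depth at most $Cr\lceil\beta/q\rceil\le C_AL$. ∎

### 4.2 Proof of Proposition 3.2

Write $a_j=2^j\tau_j$, and ignore the indices with $\tau_j=0$.

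**Case $d=1$.** The Cauchy–Schwarz inequality along a maximizing chain gives
$$B(Q)^2\le C\ell(Q)^{1/2}\sum_{Q'\subseteq Q}e(Q')\ell(Q')^{1/2}.$$
Sum over all $Q$ of level at least $j$. By (b), the left side is at least $2^j\tau_j^2$. Hence
$$a_j^2\le C\sum_{\ell(Q')\le2^{-j}}e(Q')\big(2^j\ell(Q')\big)^{1/2}.$$
Summing over $j$ gives $\sum_ja_j^2\le C\sum_{Q'}e(Q')\le C$.

For $d\ge2$, put $\Lambda_j=\Lambda(a_j)$. The cubes in (b) satisfy $\tau_j\le\ell(Q)\le2^{-j}$, so they occupy at most $\Lambda_j$ levels. One of these levels therefore contains a family $\mathcal Q_j$ of at least $2^{jd}/\Lambda_j$ cubes with $B(Q)\ge\tau_j$. Chains from different members of $\mathcal Q_j$ have no cube in common. Below, $\theta$ ranges over integer powers of two.

**Case $d=2$.** Consider a maximizing chain from a cube in $\mathcal Q_j$. Its members with side at most $\tau_j/4$ contribute at most $\tau_j/4$ to the sum of the $b$-values. There are at most $\Lambda_j+2\le3\Lambda_j$ other members. Those among them with $b<\tau_j/(12\Lambda_j)$ also contribute at most $\tau_j/4$.

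Choose $\theta$ with $\theta\le\tau_j/(12\Lambda_j)<2\theta$. The members with $b\ge\theta$ then contribute at least $\tau_j/2$. Summing over $\mathcal Q_j$ gives
$$\Phi(a_j)=\frac{4^j\tau_j^2}{\Lambda_j^2}\le48\,\theta\sum_{Q:\,b(Q)\ge\theta}b(Q)=:U(\theta).$$
For all indices $j$ assigned to the same $\theta$, we have $\Phi(a_j)\asymp4^j\theta^2$. Their total contribution is thus at most $CU(\theta)$. Finally,
$$\sum_\theta U(\theta)\le96\sum_Qb(Q)^2=96\sum_Qe(Q)\le96.$$

**Case $d\ge3$.** If $e\le\eta^d$ along a chain, the sum of its $b$-values is at most
$$\sum_{\ell\in2^{\mathbb Z}}\min\{\ell,\ \eta^{d/2}\ell^{1-d/2}\}\le6\eta.$$
Hence each cube in $\mathcal Q_j$ contains a cube with $e>(\tau_j/7)^d$. Choosing $\theta\le\tau_j<2\theta$, we obtain
$$\Phi(a_j)=\frac{2^{jd}\tau_j^d}{\Lambda_j}\le(2\theta)^d\,\big|\{Q:e(Q)>(\theta/7)^d\}\big|=:U(\theta).$$
Only finitely many indices are assigned to a given $\theta$, since $a_j\le1$. If $j_*$ is the largest, the others satisfy $a_j\le2^{1+j-j_*}a_{j_*}$. By (2.1), their total contribution, including that of $j_*$, is at most $3U(\theta)$. Finally, $\sum_\theta U(\theta)\le C\sum_Qe(Q)\le C$. ∎

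### 4.3 Proof of Proposition 3.3

We cut the tree of relevant cubes into pieces so small that all their shapes fit in one table. This device is standard for succinct data structures. A table of local shapes also appears in Yarotsky's one-dimensional construction [20].

Put
$$\varepsilon=2^{-k},\qquad j_0=\lceil(1-\gamma)j\rceil,\qquad S=2^{k-j_0}\le2^{2\gamma j}.$$
Call the cubes of level $j_0$ *top cubes* and those of level $k$ *cells*. Each top cube contains $S^d$ cells. Until $\gamma$ is chosen at the end of Step 3, the constants $C$ do not depend on it.

**Step 1: Define a cellwise constant approximant.** Let $\mathcal T$ consist of the cubes of level at least $j_0$ with $w(Q)\ge1$. It is closed under taking ancestors of level at least $j_0$, and it contains no cell. Every cube of level at least $j_0$ satisfies
$$w(Q)\le2\gamma j,\qquad B(Q)\le2^{w(Q)}\varepsilon.$$

Let $x_Q$ be the lower corner of $Q$. Round the coefficients of $P_Qg$ to obtain an affine function
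$$A_Q(x_Q+\ell(Q)y)=\varepsilon\Big(p_0(Q)+\sum_{i=1}^dp_i(Q)y_i\Big),\qquad p(Q)\in\mathbb Z^{d+1},$$
which is within $(d+1)\varepsilon$ of $P_Qg$ on $Q$. For levels between $j_0$ and $k$, the Lipschitz bound gives $|p_0|\le C2^k$ and $|p_i|\le CS$ for $i\ge1$.

For a cell $z$, let $Q(z)$ be the largest cube of level at least $j_0$ that contains $z$ and is not in $\mathcal T$. Put
$$H(z)=\lfloor A_{Q(z)}(x_z)/\varepsilon\rfloor.$$
Since $B(Q(z))\le\varepsilon$, inequality (3.1) gives
$$|g-\varepsilon H(z)|\le C\varepsilon\quad\text{on }z.\tag{4.2}$$

**Step 2: Cut the tree.** Process $\mathcal T$ from fine levels to coarse levels. Let $\mathcal S(Q)$ consist of $Q$ together with the sets $\mathcal S(Q')$ of those children $Q'\in\mathcal T$ that have not been declared roots. Declare $Q$ a *root* if the total $w$-weight of $\mathcal S(Q)$ is at least $\gamma j$. Declare all top cubes roots as well, with $\mathcal S(R)=\emptyset$ for a top cube $R\notin\mathcal T$.

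The *pieces* $\mathcal S(R)$, for roots $R$, partition $\mathcal T$. Each has weight at most $(2+2^d)\gamma j$. The number of roots is at most
$$2^{j_0d}+\frac{8\cdot2^{jd}}{\gamma j}.\tag{4.3}$$
Let $R(z)$ be the smallest root containing the cell $z$. On the way down from $R(z)$ to $z$, the first cube outside $\mathcal S(R(z))$ is $Q(z)$.

**Step 3: Bound the number of shapes.** Let $Q'$ be a child of $Q\in\mathcal T$, with offset $\nu\in\{0,1\}^d$. The coefficient vector of $A_Q$ relative to $Q'$ is
$$\Big(p_0+\tfrac12\sum_i\nu_ip_i,\ \tfrac12p_1,\dots,\tfrac12p_d\Big),\qquad p=p(Q).$$
By (3.1), its difference from $p(Q')$ is a half-integer vector of norm at most $C2^{w(Q)}$.

Describe a root $R$ by the following data:

1. Its size and position within its top cube. There are at most $2S^d$ choices.
2. The slopes $p_1(R),\dots,p_d(R)$. There are at most $(CS)^d$ choices.
3. For each $Q\in\mathcal S(R)$, in depth-first order: $w(Q)$ in unary, flags indicating which children belong to $\mathcal S(R)$, and the difference vector of each child.

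The third item uses at most $Cw(Q)$ bits per cube, and hence at most $C\gamma j$ bits in total.

These data determine $H(z)-p_0(R)$ for every cell with $R(z)=R$, as a function of the position of $z$ in its top cube. For each description that occurs, extend this function by zero to the other positions. If several roots share a description, their functions agree wherever they are jointly defined, so we use one common extension. Call it the *shape* of $R$.

There are at most $C2^{C\gamma j}$ shapes. Now fix $\gamma$ so small that a table listing every shape at all $S^d$ positions has at most $C2^{j/2}$ entries.

**Step 4: Implement the approximant.** Number the top cubes lexicographically by $\iota$. Within each top cube, number the cells in depth-first order by $\zeta\in\{0,\dots,S^d-1\}$. Give a cell the index $m=\iota S^d+\zeta$.

Every root corresponds to an interval of indices, and any two such intervals are nested or disjoint. By (4.3), $R(z)$ is therefore constant on each of at most $C2^{jd}/j$ intervals.

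Let $\delta=2^{-k}/3$, and suppose $x$ is outside the exceptional set in (F2) for $K=2^k$. The network performs the following operations.

1. It computes the cell coordinates $z_i=\lfloor\min\{2^kx_i,2^k-1\}\rfloor$ and the integers $\lfloor z_i/S\rfloor$ by Lemma 4.1. Affine maps then give $\iota$ and the lexicographic position of the cell in its top cube.
2. It converts this position to $\zeta$ using a table with $S^d$ entries, and forms $m$.
3. From $m$, it computes $p_0(R(z))$ and the number $t$ of the shape of $R(z)$.
4. It reads entry $tS^d+\zeta$ of the table of shapes, adds $p_0(R(z))$, and multiplies by $\varepsilon$.

Operations 2–4 use four functions covered by Lemma 4.2, with $A$ depending only on $d$. By that lemma and (4.1), the entire network has width $CN$ and depth $CL$. Its output is $\varepsilon H(z)$. Combining (4.2) with (F2) gives uniform error at most $C2^{-k}$ on $[0,1]^d$. ∎

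## 5 Conclusion and future work

The errors of a single function with a given modulus of continuity obey (1.2), and every sequence obeying (1.2) is a lower bound for the errors of some such function. Up to constants depending on $d$, this determines how far the estimate of [15] can be improved for individual functions. It does so at every sufficiently large fixed depth, at every sufficiently large fixed width, and whenever the depth is polynomial in the width.

In the remaining range, Theorems 1.1 and 1.2 are separated by the same factor $v(N,L)/n(N,L)$ as the bounds in [15]. That gap is not closed here. The dependence of the constants on $d$ has not been optimized, and the counterpart of $\Phi_d$ for errors in $L^p$ with $p<\infty$ remains to be determined.
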